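# Sharp Stability Limits for Approximating Measure-to-Measure Operators by Pushforwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A pushforward model represents an operator between probability measures by moving each token with a map that also reads the input measure. Furuya, Nelsen and Cole proved that such models, transformers among them, are universal on compact families of densities. We determine how unstable the approximating maps must be. Consider operators that are $1$-Lipschitz in the $p$-Wasserstein distance and send nearly uniform densities on $[0,1]^d$ to measures on $[0,1]^m$, with $m\le d$. For models that are $A$-Lipschitz in the token and $B$-Lipschitz in the input measure, the minimax error has order
$$A^{-1/p}+B^{-1/(p+1)}+B^{-p/m},$$
up to a logarithm when $m=p(p+1)$. A constant operator forces the first two terms. Bayes' rule forces the third, for every nonconstant positive Lipschitz likelihood. On priors of Hölder smoothness $s>0$, the optimal error for Bayes' rule is exactly of order $B^{-p(s+1)/d}$. Drawing tokens from a fixed source, as in cross-attention, improves the exponent $1/(p+1)$ to exactly $1/p$ when $m\ge2$, but leaves the dimension-dependent term unchanged.

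## 1 Introduction

Filtering, Bayesian inference and generative modeling all call for operators that turn one probability distribution into another. In computation, distributions are often carried by particles, so it is convenient to realize such an operator by moving them. This leads to *pushforward models*
$$\mu\longmapsto G(\mu,\cdot)_\#\mu,$$
in which the destination $G(\mu,x)$ of a token $x$ may depend on the context $\mu$. Measure-theoretic transformers have this form.

Furuya, Nelsen and Cole (2026) showed that atoms can prevent these models from being universal. They also showed that every continuous operator can be approximated once the inputs satisfy a uniform level set condition, as compact families of densities do. Their theorem asserts that $G$ is continuous. A model evaluated on sampled or perturbed inputs needs more, since its errors are usually controlled through Lipschitz constants. This raises a question.

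> **If the target operator is Lipschitz and the inputs are well-behaved densities, how large must the Lipschitz constants of an accurate pushforward model be?**

We give matching lower and upper bounds. In the worst case, accuracy $\varepsilon$ requires a token constant of order $\varepsilon^{-p}$ and a context constant of order $\varepsilon^{-\max\{p+1,\,m/p\}}$, where $m$ is the output dimension. Except for a logarithm at $m=p(p+1)$, one model attains both.

The dependence on dimension appears already for the prior-to-posterior map, which is the motivating example of Furuya, Nelsen and Cole. Where the likelihood is large, Bayes' rule amplifies the fine structure of the prior. Tokens can carry that structure along at no cost, but they can amplify it only by reacting to each small cell of the prior. The inability to reweight atoms therefore survives for smooth densities, in quantitative form.

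**Related work.** The closest result is the qualitative universality theorem of Furuya, Nelsen and Cole (2026, Theorems 3.6 and 4.4), whose transformer version builds on Furuya, de Hoop and Peyré (2024). Cole, Nelsen and Furuya (2026) and Baptista et al. (2026) subsequently proved stability and sampling estimates for a fixed transformer. We ask how stability must deteriorate as accuracy improves.

Furuya, Murari and Schönlieb (2026) approximate in-context maps that are already Lipschitz in token and context. Lavenant and Savaré (2026) represent and approximate Lipschitz operators that never split mass. We place no such structural restriction on the target.

The need for a large token constant when the target is multimodal is known from generative modeling (Salmona et al., 2022). Our lower bound $A^{-1/p}$ is a version of that observation. The bounds in the context constant, and the constructions attaining them, are to our knowledge new.

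Another line of work couples many measures at once and controls the *mean* displacement between each pair (Charikar, 2002; Li and Anantharam, 2019). This is tied to embeddings of Wasserstein spaces (Naor and Schechtman, 2007; Andoni et al., 2018). For $p=1$, the loss in that problem is at most logarithmic in the resolution. Our context constant controls each token against all perturbations, and it grows polynomially.

Our proofs adapt the replace-one argument of Bousquet and Elisseeff (2002), the recursive bisection of Ajtai, Komlós and Tusnády (1984), the extension formula of McShane (1934), and the heat-flow transport of Kim and Milman (2012). The families of bumps we use are standard in density estimation (Niles-Weed and Berthet, 2022).

**Contributions.**

- **(C1) Two obstructions for densities.** A constant operator forces a context constant of order $\varepsilon^{-(p+1)}$ (Proposition 2.2). Bayes' rule forces order $\varepsilon^{-d/(p(s+1))}$ on priors of smoothness $s$, even with unlimited auxiliary noise (Theorem 2.3).
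- **(C2) Matching constructions.** We determine the minimax error over Lipschitz operators as a function of both constants (Theorem 3.1). We also find the exact rate for Bayes' rule on smooth priors (Theorem 3.3).
- **(C3) Transformers and cross-attention.** We obtain a lower bound for transformers that is independent of width and number of heads (Corollary 4.1). We determine the gain from a fixed source measure (Theorem 4.2).

**Notation.** Fix $p\in[1,\infty)$, with conjugate exponent $p^*$. We write $\Omega=[0,1]^d$, $\lambda$ for Lebesgue measure on a unit cube, and $\mathsf W_p$ for the Wasserstein distance. Densities are identified with their measures, and $\nu(\phi)=\int\phi\,d\nu$.

For $s>0$, the space $C^s(\Omega)$ consists of functions whose derivatives of order $k=\lceil s\rceil-1$ are $(s-k)$-Hölder. Its norm dominates the supremum norm. The positive constants $c,C$ may change between lines. They depend only on $d,m,p$ and on the parameters $\theta,s,w$ introduced below.

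## 2 The stable approximation problem

This section defines the error under Lipschitz constraints and presents the two sources of lower bounds.

### 2.1 Lipschitz pushforward models

For $0<\theta<1$ and $s>0$, consider the families of probability densities on $\Omega$
$$K_\theta=K^0_\theta=\{\rho:\|\rho-1\|_\infty\le\theta\},\qquad K^s_\theta=\{\rho:\|\rho-1\|_{C^s}\le\theta\}.$$
They are $\mathsf W_p$-compact and satisfy the uniform level set condition. Continuous pushforward models are therefore universal on them.

On such a family $K$, let $\mathcal G(A,B)$ consist of the maps $G:K\times\Omega\to\mathbb R^m$ satisfying
$$|G(\mu,x)-G(\mu',x')|\le A|x-x'|+B\,\mathsf W_p(\mu,\mu').$$
We call $A$ the *token constant* and $B$ the *context constant*. For an operator $F$ on $K$, set
$$E(F;A,B)=\inf_{G\in\mathcal G(A,B)}\ \sup_{\mu\in K}\ \mathsf W_p\bigl(G(\mu,\cdot)_\#\mu,F(\mu)\bigr).$$

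**Example 2.1 (Bayes' rule).** A continuous likelihood $w:\Omega\to(0,\infty)$ defines the operator $F_w(\mu)=w\mu/\mu(w)$. If $w$ is Lipschitz, then $F_w$ is $\mathsf W_p$-Lipschitz on $K_\theta$ (Lemma A.2). Any instability in a pushforward model for $F_w$ thus comes from the representation.

### 2.2 Obstructions that persist for densities

The first obstruction is that the model must cancel variations of its own source measure. It occurs even when the target does not vary.

**Proposition 2.2.** *Let $F\equiv\frac12(\delta_0+\delta_{e_1})$ on $K_\theta$. For all $A,B\ge1$,*
$$E(F;A,B)\ge c\bigl(A^{-1/p}+B^{-1/(p+1)}\bigr).$$

An accurate model divides the input mass into halves with precision about $\varepsilon^p$. Moving that much mass across the dividing interface costs only about $\varepsilon^{p+1}$ in $\mathsf W_p$. Appendix B.1 gives the proof, which needs no regularity of the interface.

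The second obstruction depends on the dimension. It holds for a much larger class of models than $\mathcal G(A,B)$.

**Theorem 2.3.** *Let $s\ge0$, and let $w$ be continuous, positive and nonconstant. Let $\omega$ be an auxiliary random variable with any fixed law $P$. Suppose that $G(\mu,x,\omega)\in\mathbb R^d$ is measurable in $(x,\omega)$ and that, for all $\mu,\mu'\in K^s_\theta$,*
$$|G(\mu,x,\omega)-G(\mu',x,\omega)|\le b(x,\omega)\,\mathsf W_p(\mu,\mu'),\qquad \int b\,d(\lambda\otimes P)\le B,$$
*where $B\ge1$. Then*
$$\sup_{\mu\in K_\theta^s}\mathsf W_1\bigl(G(\mu,\cdot,\cdot)_\#(\mu\otimes P),F_w(\mu)\bigr)\ge c\,B^{-p(s+1)/d}.$$

*Sketch of proof.* Perturb the uniform prior by bumps of width $h$ with random signs, placed where the likelihood exceeds its mean. Then measure the correlation of the output with the perturbation. In the posterior, this correlation exceeds that of the prior by a fixed factor.

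A model can inherit essentially no more than the prior's own correlation through its source. Any further correlation must come from the response of $G$ to individual signs. Relative to the amplitude of the bumps, that response is at most $CBh^{d/p}$, which is too small when $h=cB^{-p/d}$. The full proof is in Appendix B.2. ∎

## 3 Optimal approximation by Lipschitz pushforward models

This section shows that the two obstructions determine the rate.

### 3.1 Main result

**Theorem 3.1.** *Let $m\le d$ and $0<\theta\le1/(200m)$. Let $\mathcal E(A,B)$ be the supremum of $E(F;A,B)$ over all operators $F:K_\theta\to\mathcal P([0,1]^m)$ that are $1$-Lipschitz in $\mathsf W_p$. If $m\ne p(p+1)$, then for all $A,B\ge2$,*
$$\mathcal E(A,B)\asymp A^{-1/p}+B^{-1/(p+1)}+B^{-p/m}.$$
*If $m=p(p+1)$, the lower bound is unchanged, and the upper bound holds with the terms in $B$ multiplied by $(\log B)^{1/p}$. The lower bound holds for every $\theta\in(0,1)$.*

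*Sketch of proof.* The lower bound follows from Section 2.2. For the upper bound, smooth $F(\mu)$ at scale $\varepsilon$ and bisect the output cube repeatedly, cycling through the coordinates. Bisect the input cube in parallel, so that corresponding boxes have equal mass. This gives an accurate but discontinuous transport.

The input boxes can be arbitrarily thin, and each cut depends on all earlier cuts. However, their total surface area does not depend on the masses. We use this to bound, at each scale, the mass of tokens that some small perturbation can send to another box. An infimal convolution then gives a Lipschitz map that is close to the transport in $L^p(\mu)$, uniformly in $\mu$. The full proof is in Appendix C.1. ∎

For $p=1$, the optimal context constant is thus $\varepsilon^{-m}$ when $m\ge3$. For $p=2$, it is $\varepsilon^{-3}$ when $m\le5$ and $\varepsilon^{-m/2}$ when $m\ge7$. For comparison, the construction of Furuya, Nelsen and Cole (2026, Remark 3.7) uses transitions of width $\varepsilon^{p+m}$. The resulting bound on the token constant is $\varepsilon^{-(p+m)}$, whereas the optimum is $\varepsilon^{-p}$.

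**Remark 3.2 (Other reference densities).** Let $\rho_0$ be any positive Hölder density on $\Omega$. Lemma C.1 gives a bi-Lipschitz homeomorphism of $\Omega$ that sends $\rho_0$ to $\lambda$. It carries $\{\rho:\|\rho/\rho_0-1\|_\infty\le\theta\}$ onto $K_\theta$. Theorem 3.1 therefore gives the local minimax rate around every such $\rho_0$, with constants depending on $\rho_0$.

### 3.2 Bayes' rule on smooth priors

For Bayes' rule on smooth priors, the token constant can stay bounded. No critical dimension or smallness condition appears.

**Theorem 3.3.** *Let $s>0$ and $\theta\in(0,1)$, and let $w$ be positive, Lipschitz and nonconstant. There is $A_0$ such that, on $K^s_\theta$,*
$$E(F_w;A,B)\asymp B^{-p(s+1)/d}\qquad\text{for all }A\ge A_0,\ B\ge1.$$

The proof, in Appendix C.2, transports both prior and posterior to the uniform measure along the heat flow.

## 4 Consequences for transformer architectures

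We now turn to self-attention and cross-attention models.

### 4.1 Deep transformers

In-context maps compose by the rule
$$(\Gamma_2\diamond\Gamma_1)(\mu,x)=\Gamma_2\bigl(\Gamma_1(\mu,\cdot)_\#\mu,\Gamma_1(\mu,x)\bigr).$$
A transformer is such a composition of attention layers and token-wise networks.

**Corollary 4.1.** *Let $s,w$ be as in Theorem 2.3, and let $\mathsf T=\Gamma_n\diamond\cdots\diamond\Gamma_1$. Suppose that each $\Gamma_i$, or its residual branch $\Gamma_i(\mu,x)-x$, is $\Lambda_i$-Lipschitz for the distance $|x-x'|+\mathsf W_1(\mu,\mu')$ on the inputs it receives from $K^s_\theta\times\Omega$. Then*
$$\sup_{\mu\in K^s_\theta}\mathsf W_1\bigl(\mathsf T(\mu,\cdot)_\#\mu,F_w(\mu)\bigr)\ge c\prod_{i=1}^n(1+3\Lambda_i)^{-(s+1)/d}.$$

See Appendix D.1 for the proof. In particular, residual transformers with a fixed bound on $\sum_i\Lambda_i$ stay a positive distance from Bayes' rule, whatever their depth, width and number of heads.

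Theorem 2.3 also covers the Gaussian smoothing of Furuya, Nelsen and Cole (2026, Corollary A.6). That model is $G(\mu,x,\omega)=\mathsf T(\mu_\sigma,x+\sigma\omega)$ with Gaussian $\omega$, and the convolution $\mu\mapsto\mu_\sigma$ is $1$-Lipschitz.

### 4.2 Fixed source measures and cross-attention

With cross-attention, the tokens being moved may come from a fixed source (Furuya, Nelsen and Cole, 2026, Corollary 4.6). This removes the context obstruction of Proposition 2.2. A weaker, topological obstruction takes its place.

**Theorem 4.2.** *Let $2\le m\le d$ and $\theta\in(0,1)$. Define*
$$\mathcal E_{\rm fix}(B)=\sup_F\inf_G\sup_{\mu\in K_\theta}\mathsf W_p\bigl(G(\mu,\cdot)_\#\mathrm{Unif}[0,1],F(\mu)\bigr).$$
*Here $F:K_\theta\to\mathcal P([0,1]^m)$ is $1$-Lipschitz, and $G:K_\theta\times[0,1]\to\mathbb R^m$ is continuous and $B$-Lipschitz in $\mu$. If $m\ne p^2$, then for $B\ge2$,*
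$$\mathcal E_{\rm fix}(B)\asymp B^{-1/p}+B^{-p/m}.$$
*If $m=p^2$, the same bounds hold with an extra factor $(\log B)^{1/p}$ in the upper bound.*

See Appendix D.2 for the proof. In the common range of Theorems 3.1 and 4.2, a fixed source improves the exponent exactly when $m<p(p+1)$.

## 5 Conclusion

Excluding atoms from the inputs does not make pushforward approximation stable. Even on nearly uniform densities, a Lipschitz operator can require a context constant of order $\varepsilon^{-\max\{p+1,m/p\}}$. A constant operator is extremal in low dimension, and Bayes' rule is extremal in high dimension.

Several cases remain open. We have not closed the logarithmic gaps in the critical dimensions. The upper bound of Theorem 3.1 does not cover $m>d$ or rough densities of large contrast. Finally, our upper bounds concern general pushforward models, and they do not bound the number of parameters of a transformer.

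## Appendix A. Auxiliary results

For bounded $f$ on $\Omega$ with mean zero, define
$$\|f\|_{-1,p}=\sup\Bigl\{\int f\phi:\ \phi\text{ Lipschitz},\ \|\nabla\phi\|_{L^{p^*}(\Omega)}\le1\Bigr\}.$$
The following comparison is standard; see Loeper (2006) and Peyre (2018) for $p=2$.

**Lemma A.1.** *If the probability densities $\rho,\rho'$ on $\Omega$ take values in $[1/\kappa,\kappa]$, then*
$$\kappa^{-1}\mathsf W_p(\rho,\rho')\le\|\rho-\rho'\|_{-1,p}\le\kappa\,\mathsf W_p(\rho,\rho').$$

*Proof.* For $p=1$, this is Kantorovich duality. Let $p>1$. The functionals $\int\rho^r$, $r>1$, are convex along Wasserstein geodesics (Ambrosio et al., 2008, Proposition 9.3.9). Letting $r\to\infty$ shows that the geodesic from $\rho$ to $\rho'$ has density at most $\kappa$. Integrating $\nabla\phi$ along it and applying Hölder's inequality gives the right inequality.

By Hahn–Banach, there is a field $V$ with $\|V\|_{L^p}=\|\rho-\rho'\|_{-1,p}$ and $\int\phi(\rho'-\rho)=\int\nabla\phi\cdot V$ for all Lipschitz $\phi$. The path $\rho_t=(1-t)\rho+t\rho'$ solves the continuity equation with velocity $V/\rho_t$. Its $\mathsf W_p$-speed is at most $\|V/\rho_t\|_{L^p(\rho_t)}\le\kappa\|V\|_{L^p}$ (ibid., Theorem 8.3.1). ∎

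**Lemma A.2.** *Let $w$ be positive and Lipschitz, and let $\rho,\rho'\in K_\theta$ have posteriors $\pi,\pi'$. Then*
$$\|\pi-\pi'\|_\infty\le C\|\rho-\rho'\|_\infty,\qquad \|\pi-\pi'\|_{-1,p}\le C\|\rho-\rho'\|_{-1,p}.$$
*In particular, $F_w$ is $\mathsf W_p$-Lipschitz on $K_\theta$.*

*Proof.* Put $f=\rho-\rho'$ and $Z=\int w\rho$. Then $Z(\pi-\pi')=wf-\pi'\int wf$, which gives the first bound. It also gives
$$Z\int\phi\,(\pi-\pi')=\int w\,(\phi-\pi'(\phi))\,f.$$
By the Poincaré inequality and the boundedness of $\pi'$, the gradient of $w(\phi-\pi'(\phi))$ has $L^{p^*}$ norm at most $C\|\nabla\phi\|_{L^{p^*}}$. This proves the second bound. The last assertion follows from Lemma A.1. ∎

The next lemma replaces a discontinuous map by a Lipschitz one.

**Lemma A.3.** *Let $(X,\mathsf d)$ be a metric space, $T:X\to[0,1]^m$ any map, and $J\ge0$ an integer. Define*
$$\mathcal B_L=\bigl\{z:\ |T(z)-T(z')|_\infty>2^{1-L}\text{ for some }z'\text{ with }\mathsf d(z,z')\le2^{-L}\bigr\}.$$
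*There is a $4\sqrt m$-Lipschitz map $g:X\to\mathbb R^m$ such that*
$$|g-T|^p\le C\Bigl(2^{-Jp}+\sum_{L=1}^J2^{-Lp}\,\mathbf 1_{\mathcal B_L}\Bigr).$$

*Proof.* Each coordinate $g_i(z)=\inf_{z'}\{T_i(z')+4\mathsf d(z,z')\}$ is $4$-Lipschitz. Fix $z$. Let $L_*$ be the first $L\in\{1,\dots,J\}$ with $z\in\mathcal B_L$, or $J+1$ if there is none.

For $0\le L<L_*$, the condition $\mathsf d(z,z')\le2^{-L}$ implies $|T(z)-T(z')|_\infty\le2^{1-L}$. Choosing the largest applicable $L$ gives
$$|T(z)-T(z')|_\infty\le4\mathsf d(z,z')+2^{2-L_*}.$$
This inequality also holds trivially when $\mathsf d(z,z')>1$. Hence $0\le T_i(z)-g_i(z)\le2^{2-L_*}$. ∎

In the last lemma, each test function is allowed its own worst perturbation.

**Lemma A.4.** *Let $\phi_1,\dots,\phi_n:[0,1]^m\to[0,1]$ be $(C_0/r)$-Lipschitz. Suppose that each point lies in at most $C_0$ of the $r$-neighborhoods of their supports. For every $\nu\in\mathcal P([0,1]^m)$ and $t>0$,*
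$$\sum_{i=1}^n\ \sup_{\mathsf W_p(\nu,\nu')\le t}|\nu(\phi_i)-\nu'(\phi_i)|\le C_0^2\,y+y^p,\qquad y=n^{1/p}\,t/r.$$

*Proof.* Let $N_i$ be the $i$-th neighborhood, and let $(Y,Y')$ be an optimal coupling of $\nu,\nu'$. If $Y\notin N_i$ and $\phi_i(Y)\ne\phi_i(Y')$, then $|Y-Y'|\ge r$. The inequalities of Hölder and Markov therefore give
$$\mathbb E|\phi_i(Y)-\phi_i(Y')|\le C_0(t/r)\,\nu(N_i)^{1-1/p}+(t/r)^p.$$
The right side does not depend on $\nu'$. Sum over $i$, using $\sum_i\nu(N_i)\le C_0$ and Hölder's inequality. ∎

## Appendix B. Proofs of results in Section 2

### B.1 Proof of Proposition 2.2

Let $G\in\mathcal G(A,B)$ have error less than $\varepsilon$. Let $g_\mu$ be the first coordinate of $G(\mu,\cdot)$, and put $\eta=(4\varepsilon)^p$. We may assume $\eta\le2^{-d-4}\theta$, since otherwise $\varepsilon\ge c$. Markov's inequality, applied to an optimal coupling with the target, gives
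$$\mu(g_\mu<\tfrac14)\ge\tfrac12-\eta,\qquad \mu(g_\mu>\tfrac34)\ge\tfrac12-\eta\qquad(\mu\in K_\theta).\tag{B.1}$$

Let $U=\{g_\lambda<\frac14\}$, so that $|\lambda(U)-\frac12|\le\eta$. For $z\in[-1,1]^d$, put $D_z=\{x\in\Omega\setminus U:x+z\in U\}$. Since
$$\int\lambda(D_z)\,dz=\lambda(U)(1-\lambda(U))\ge\tfrac3{16},$$
some $z$ satisfies $\lambda(D_z)\ge3\cdot2^{-d-4}$.

Set $N=\lfloor2^{-d-4}\theta/\eta\rfloor\ge1$ and $v=z/N$. Then $|v|\le C\eta$. For $x\in D_z$, the sequence $x,x+v,\dots,x+Nv$ stays in $\Omega$ and enters $U$ at some step. Thus $\lambda(D_z)\le N\lambda(D_v)$, and we can choose $D\subset D_v$ with $\lambda(D)=3\eta/\theta$.

By (B.1), the set $\{\frac14\le g_\lambda\le\frac34\}$ has measure at most $2\eta$. Hence some $x\in D$ satisfies $g_\lambda(x)>\frac34$, while $g_\lambda(x+v)<\frac14$. This gives $\frac12\le A|v|\le CA\varepsilon^p$.

Next let $\mu\in K_\theta$ have density $1-\theta\mathbf 1_D+\theta\mathbf 1_{D+v}$. Translating the removed mass by $v$ shows that
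$$\mathsf W_p(\lambda,\mu)\le(3\eta)^{1/p}|v|\le C\varepsilon^{p+1}.$$
Moreover, $\mu(U)=\lambda(U)+3\eta\ge\frac12+2\eta$. By (B.1), the set $U$ meets $\{g_\mu>\frac34\}$. At a common point, $g_\mu-g_\lambda>\frac12$. Therefore $\frac12\le CB\varepsilon^{p+1}$. ∎

### B.2 Proof of Theorem 2.3

**Step 1 (Construct the priors).** Normalize $\int w\,d\lambda=1$. Since $w$ is continuous and nonconstant, there are $\beta>0$ and a cube $Q\subset\Omega$ on which $w\ge1+\beta$.

Choose $\psi\in C_c^\infty((0,1)^d)$, odd under $x_1\mapsto1-x_1$, with
$$|\psi|\le1,\qquad 0<\|\psi\|_{L^1}\le(1+\beta/2)\|\psi\|_{L^2}^2.$$
Any such odd function that equals $\pm1$ outside a set of sufficiently small measure will do.

For small $h$, place $n\asymp h^{-d}$ disjoint open cubes $Q_i$ of side $h$ in $Q$. Let $\psi_i$ be the copy of $\psi$ rescaled to $Q_i$, with the same height. For $\xi\in\{\pm1\}^n$, put
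$$\psi_\xi=\sum_i\xi_i\psi_i,\qquad \rho_\xi=1+a\psi_\xi,\qquad a=c_1h^s.$$
For a small constant $c_1\le\frac12$, all these densities belong to $K^s_\theta$. The functions $\psi_\xi$ are $(C/h)$-Lipschitz on $\mathbb R^d$, and $\sigma:=\sum_i\int\psi_i^2\ge c$.

Let $\xi^i$ be $\xi$ with its $i$-th sign reversed. The densities $\rho_\xi$ and $\rho_{\xi^i}$ agree outside $Q_i$. On each segment crossing $Q_i$ parallel to $e_1$, they have equal mass, and their cumulative integrals differ by at most $2ah$. Both densities are at least $\frac12$, so monotone transport on these segments moves points by at most $4ah$. Since $Q_i$ has mass $h^d$,
$$\mathsf W_p(\rho_\xi,\rho_{\xi^i})\le4ah^{1+d/p}.\tag{B.2}$$
From now on, $\xi$ is uniformly distributed.

**Step 2 (Correlation of the posterior).** Put $S=\int w\psi_\xi$ and $V=\int w\psi_\xi^2$. The number $V$ is independent of $\xi$ and is at least $(1+\beta)\sigma$. Also $|S|\le1$, $\mathbb ES=0$, and $\mathbb ES^2=\sum_i(\int w\psi_i)^2\le Ch^d$. We have
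$$\int\psi_\xi\,dF_w(\rho_\xi)=\frac{S+aV}{1+aS}=S-\frac{aS^2}{1+aS}+\frac{aV}{1+aS}.$$
Jensen's inequality gives $\mathbb E(1+aS)^{-1}\ge1$. Hence
$$\mathbb E\int\psi_\xi\,dF_w(\rho_\xi)\ge a(1+\beta)\sigma-Cah^d.\tag{B.3}$$

**Step 3 (Correlation of the model).** Write $G_\xi=G(\rho_\xi,x,\omega)$. Integrals in this step are with respect to $\lambda\otimes P$. The function $\rho^{(i)}=\rho_\xi-a\xi_i\psi_i$ does not depend on $\xi_i$, and it takes values in $[0,2]$. Decompose
$$\mathbb E\int\psi_\xi(G_\xi)\rho_\xi(x)
=\sum_i\mathbb E\int\xi_i\psi_i(G_\xi)\rho^{(i)}(x)+a\sum_i\mathbb E\int\psi_i(G_\xi)\psi_i(x).$$
The second term is at most $a\sum_i\|\psi_i\|_{L^1}\le a(1+\beta/2)\sigma$. Since $\xi^i$ and $\xi$ have the same law, the first term equals
$$\frac12\sum_i\mathbb E\int\xi_i\bigl[\psi_i(G_\xi)-\psi_i(G_{\xi^i})\bigr]\rho^{(i)}(x).$$
By (B.2), the bracket has absolute value at most
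$$Cah^{d/p}\,b(x,\omega)\,\bigl(\mathbf 1_{Q_i}(G_\xi)+\mathbf 1_{Q_i}(G_{\xi^i})\bigr).$$
For fixed $(x,\omega)$, the two indicators have the same expectation. Moreover, $\sum_i\mathbf 1_{Q_i}(G_\xi)\le1$. Summing over $i$ therefore gives
$$\mathbb E\int\psi_\xi(G_\xi)\rho_\xi(x)\le a(1+\beta/2)\sigma+CaBh^{d/p}.\tag{B.4}$$

**Step 4 (Compare).** Let $\varepsilon$ be the worst-case $\mathsf W_1$ error. Subtracting (B.4) from (B.3) and using Kantorovich duality gives
$$C\varepsilon/h\ge a\bigl(\beta\sigma/2-Ch^d-CBh^{d/p}\bigr).$$
Take $h=c_2B^{-p/d}$ with $c_2$ sufficiently small. Then $\varepsilon\ge cah\ge cB^{-p(s+1)/d}$. ∎

## Appendix C. Proofs of results in Section 3

### C.1 Proof of Theorem 3.1

Let $\Pi$ be the projection onto the first $m$ coordinates.

*Lower bound.* Proposition 2.2 gives the first two terms. For the third, take $w(x)=1+x_1$ on $[0,1]^m$ and consider $\mu\mapsto F_w(\Pi_\#\mu)$. By Lemma A.2, a fixed contraction of the output cube makes this operator $1$-Lipschitz.

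Restrict to inputs $\bar\mu\otimes\lambda$, where $\bar\mu$ lives on $[0,1]^m$. This embedding preserves $\mathsf W_p$. The last $d-m$ coordinates now serve as $\omega$ in Theorem 2.3, applied in dimension $m$ with $s=0$. The error is therefore at least $cB^{-p/m}$.

*Upper bound.* Put
$$\gamma=\max\{p+1,m/p\},\qquad J=\lfloor\gamma^{-1}\log_2B\rfloor,\qquad\varepsilon=2^{-J}.$$
Then $B^{-1/\gamma}\le\varepsilon<2B^{-1/\gamma}$. It suffices to construct a model in $\mathcal G(4\sqrt mA,4\sqrt mB)$. Indeed, we can then rescale $A,B$, and a constant model handles the case in which either is bounded.

In Steps 1–5, $\mu$ has a density $\rho$ on $[0,1]^m$ with $|\rho-1|\le\theta$, and $\nu\in\mathcal P([0,1]^m)$ is arbitrary. We write $|R|$ for volume.

**Step 1 (A discontinuous transport).** Let $Y\sim\nu$ and $Z\sim\lambda$ be independent, and set
$$\tilde\nu=(1-\varepsilon^p)\,\mathrm{Law}\bigl((1-\varepsilon)Y+\varepsilon Z\bigr)+\varepsilon^p\lambda.$$
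Then $\mathsf W_p(\tilde\nu,\nu)\le C\varepsilon$.

Index boxes by binary words $u$ of length $|u|\le mJ$. At the root, let $Q_u=R_u=[0,1]^m$. At depth $k$, cut perpendicular to coordinate $j=1+(k\bmod m)$. Cut $Q_u$ at its midpoint, and cut $R_u$ so that its children $v$ satisfy
$$\mu(R_v)=a_v:=\tilde\nu(Q_v).$$
All $a_v$ are positive, so the cuts are unique and the boxes are nondegenerate.

Let $T(\mu,\nu,x)$ be the center of $Q_u$, where $u$ is the leaf with $x\in R_u$. Assign points on a cut to the lower child. Then
$$\mathsf W_p\bigl(T(\mu,\nu,\cdot)_\#\mu,\nu\bigr)\le C\varepsilon.\tag{C.1}$$

For a box $R$ with side lengths $\ell_i$, define $\mathrm P(R)=\sum_i|R|/\ell_i$. A cut in direction $i$ doubles the total of the $i$-th terms and preserves the totals of the others. Hence
$$\sum_{|u|=k}\mathrm P(R_u)\le m\,2^{\lceil k/m\rceil}.\tag{C.2}$$

**Step 2 (Measure the motion of the faces).** Fix $(\mu,\nu)$ and $t>0$. Call a pair $(\mu',\nu')$ of the same type *admissible* if $\mathsf W_p(\mu,\mu')\le t$ and $\mathsf W_p(\nu,\nu')\le t$. Primes denote the objects built from that pair.

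Let $\Delta_i(u)$ be the supremum, over admissible pairs, of the displacements of the two faces of $R_u$ perpendicular to coordinate $i$. Put
$$D_i(u)=\frac{|R_u|}{\ell_i(u)}\Delta_i(u),\qquad D(u)=\sum_iD_i(u).$$
Call $u$ *stable* if $D(u)\le|R_u|/4$. For a node that is not a leaf, define
$$b_u=\sup_{\text{admissible}}\ \max_{v\in\{u0,u1\}}|\mu(R'_v)-a_v|.$$

**Step 3 (Control one cut).** Let $u$ be stable and cut in direction $j$. Fix an admissible pair, and write $R=R_u$ and $R'=R'_u$. Let $z,z'$ be the cut positions, and let $S=|R|/\ell_j$ and $S'=|R'|/\ell'_j$ be the cross-sections. We claim that
$$S|z-z'|\le D_j(u)+20\theta D(u)+3b_u.\tag{C.3}$$

Put $\zeta=D(u)/|R|=\sum_i\Delta_i(u)/\ell_i\le\frac14$. Both $R$ and $R'$ lie between the concentric boxes with sides $\ell_i\pm2\Delta_i(u)$. Since $e^{2\zeta}-1\le3\zeta$, we obtain
$$S'\ge S/2,\qquad|S'-S|\le3\zeta S,\qquad|R\triangle R'|\le5D(u),\qquad\mathrm P(R')\le2\mathrm P(R).\tag{C.4}$$

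Let $q=a_{u0}/a_u$, and define
$$H=\mathbf 1_R(\mathbf 1_{x_j\le z}-q),\qquad H'=\mathbf 1_{R'}(\mathbf 1_{x_j\le z'}-q).$$
The same $q$ is used in both. We have $\int H\,d\mu=(1-q)a_{u0}-qa_{u1}=0$, and consequently
$$\Bigl|\int H'd\mu\Bigr|=\bigl|(1-q)\mu(R'_{u0})-q\mu(R'_{u1})\bigr|\le b_u.$$

If $[z_-,z_+]$ is the $j$-th side of $R$, then $\int H\,d\lambda=Sy$, where $y=z-(1-q)z_--qz_+$. Likewise, $\int H'd\lambda=S'y'$. Since $|\rho-1|\le\theta$,
$$S|y|\le\theta|R|,\qquad |S'y'-Sy|\le b_u+\theta\|H-H'\|_{L^1}\le b_u+5\theta D(u)+\theta S|z-z'|.$$
Using $S'(y'-y)=(S'y'-Sy)-(S'-S)y$ and (C.4), we find
$$S|y-y'|\le2b_u+16\theta D(u)+2\theta S|z-z'|.$$
Finally, $|z-z'|\le|y-y'|+\Delta_j(u)$. Therefore
$$(1-2\theta)S|z-z'|\le D_j(u)+16\theta D(u)+2b_u.$$
This implies (C.3), because $\theta\le1/20$ and $D_j(u)\le D(u)$.

**Step 4 (Sum over the tree).** Let $\mathcal A_k$ be the set of nodes of depth $k$ whose strict ancestors are all stable. Put
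$$X_i(k)=\sum_{u\in\mathcal A_k}D_i(u),\qquad \Sigma_l=\max_{ml\le k<m(l+1)}\ \sum_{u\in\mathcal A_k\text{ stable}}b_u.$$
Suppose that depth $k\in[ml,m(l+1))$ uses direction $j$. For $i\ne j$, the quantities $D_i$ of two children add up to that of their parent. Thus $X_i(k+1)\le X_i(k)$. In direction $j$, each child of a stable node has $D_j$ bounded by the right side of (C.3). Thus
$$X_j(k+1)\le2X_j(k)+40\theta\sum_iX_i(k)+6\Sigma_l.$$

Let $M_l=\max\{X_i(k):i\le m,\ k\le ml\}$, so $M_0=0$. Each direction is cut once in a round of $m$ levels. It follows that
$$M_{l+1}\le2M_l+40\theta mM_{l+1}+6\Sigma_l.$$
Since $40\theta m\le\frac15$,
$$M_{l+1}\le\tfrac52M_l+\tfrac{15}2\Sigma_l.\tag{C.5}$$

Fix $1\le L\le J$ and $\delta>0$. Form a Borel set $E_L$ from two kinds of points:

- all points of $R_u$, for each unstable $u\in\mathcal A_k$ with $k<mL$;
- for each $u\in\mathcal A_{mL}$ and each $i$, the points of $R_u$ within $\Delta_i(u)+\delta$ of a face perpendicular to coordinate $i$.

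A node of the first kind contributes volume at most $4D(u)$. A node of the second kind contributes at most $2D(u)+2\delta\,\mathrm P(R_u)$. By (C.2) and (C.5),
$$\mu(E_L)\le C\sum_{l\le L}M_l+C2^L\delta\le C\sum_{l<L}(5/2)^{L-l}\Sigma_l+C2^L\delta.\tag{C.6}$$

If $x\notin E_L$, it lies in some $R_u$ with $u\in\mathcal A_{mL}$. Every $x'$ with $|x-x'|\le\delta$ then lies in the interior of $R'_u$, for every admissible pair. Both outputs belong to $Q_u$, so
$$|T(\mu,\nu,x)-T(\mu',\nu',x')|_\infty\le2^{-L}.\tag{C.7}$$

**Step 5 (Bound the errors introduced at each level).** Since $\mu'(R'_v)=a'_v$,
$$|\mu(R'_v)-a_v|\le|\mu(R'_v)-\mu'(R'_v)|+|a'_v-a_v|.$$

Consider the first term. Under an optimal coupling, mass that leaves a box $R$ either starts within distance $r$ of its boundary or travels at least $r$. Both densities are at most $2$, so for every $r>0$,
$$|\mu(R)-\mu'(R)|\le4r\,\mathrm P(R)+(t/r)^p.$$
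Optimizing in $r$ gives the bound $C(t\,\mathrm P(R))^{p/(p+1)}$. For a child $v$ of a stable node $u$, we have $\mathrm P(R'_v)\le\mathrm P(R'_u)\le2\mathrm P(R_u)$. A level in round $l$ has at most $2^{m(l+1)}$ nodes. By Hölder's inequality and (C.2), the first terms contribute at most $C(2^{l(1+m/p)}t)^{p/(p+1)}$ to $\Sigma_l$.

For the second term, put $\phi_v(y)=\mathbb P((1-\varepsilon)y+\varepsilon Z\in Q_v)$. Then $|a'_v-a_v|\le|\nu'(\phi_v)-\nu(\phi_v)|$. The function $\phi_v$ is $(\sqrt m/\varepsilon)$-Lipschitz and is supported within $\sqrt m\,\varepsilon$ of $Q_v$. The boxes $Q_v$ at one depth form a grid with sides at least $\varepsilon$. Lemma A.4 therefore applies with $r=\varepsilon$. Together, the two estimates give
$$\Sigma_l\le C\Bigl[\frac{2^{lm/p}t}{\varepsilon}+\Bigl(\frac{2^{lm/p}t}{\varepsilon}\Bigr)^p+\bigl(2^{l(1+m/p)}t\bigr)^{p/(p+1)}\Bigr].\tag{C.8}$$

**Step 6 (Regularize and combine the estimates).** Apply Lemma A.3 on $K_\theta\times\Omega$ to the map
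$$(\mu,x)\mapsto T(\Pi_\#\mu,F(\mu),\Pi x),$$
with distance $A|x-x'|+B\,\mathsf W_p(\mu,\mu')$. This gives $G\in\mathcal G(4\sqrt mA,4\sqrt mB)$.

Fix $\mu\in K_\theta$. For each $L$, use Steps 2–5 for the pair $(\Pi_\#\mu,F(\mu))$, with $t=2^{-L}/B$ and $\delta=2^{-L}/A$. Both $\Pi_\#$ and $F$ are $1$-Lipschitz. By (C.7), the section of $\mathcal B_L$ at $\mu$ is contained in $\Pi^{-1}(E_L)$.

Define the geometric sequence
$$\chi_l=\frac{2^{l(m/p-p-1)}}{B\varepsilon^{p+1}},\qquad0\le l\le J.$$
Its endpoints are $\varepsilon^{-(p+1)}/B$ and $\varepsilon^{-m/p}/B$, so $\chi_l\le1$ throughout. For $l<L$,
$$2^{lm/p}t/\varepsilon=2^{l-L}(2^l\varepsilon)^p\chi_l\le1,\qquad 2^{l(1+m/p)}t=2^{l-L}(2^l\varepsilon)^{p+1}\chi_l.$$
Since $p/(p+1)\ge\frac12$, (C.8) gives
$$\Sigma_l\le C\,2^{(l-L)/2}(2^l\varepsilon)^p\chi_l^{1/2}.$$
Combining this with (C.1), (C.6) and Lemma A.3 yields
$$\mathsf W_p^p\bigl(G(\mu,\cdot)_\#\mu,F(\mu)\bigr)\le C\varepsilon^p+\frac CA+C\varepsilon^p\sum_{l<J}\chi_l^{1/2}\sum_{L>l}\Bigl(\frac{5/2}{2^{p+1/2}}\Bigr)^{L-l}.$$
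The inner series converges because $5/2<2^{3/2}$. If $m\ne p(p+1)$, the ratio of the sequence $(\chi_l)$ differs from $1$, so $\sum_l\chi_l^{1/2}\le C$. Otherwise this sum is at most $J\le C\log B$. Taking $p$-th roots completes the proof. ∎

### C.2 Proof of Theorem 3.3

We first prove a stability estimate for the heat-flow transport.

**Lemma C.1.** *Fix $0<\alpha<1$ and $\kappa\ge1$. Consider probability densities on $\Omega$ with $\rho\ge1/\kappa$ and $\|\rho\|_{C^\alpha}\le\kappa$. There are uniformly bi-Lipschitz homeomorphisms $S_\rho$ of $\Omega$ such that $(S_\rho)_\#\rho=\lambda$ and, for every $h>0$,*
$$\|S_\rho-S_{\rho'}\|_\infty\le C\bigl(h\|\rho-\rho'\|_\infty+h^{-d/p}\|\rho-\rho'\|_{-1,p}\bigr).$$
*The constants may also depend on $\alpha$ and $\kappa$.*

*Proof.* Extend functions evenly to the torus $\mathbb R^d/(2\mathbb Z)^d$, and let $P_t$ be its heat semigroup. The periodic Gaussian kernel gives, for all $t>0$,
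$$\|\nabla^jP_t\rho\|_\infty\le Ce^{-ct}t^{(\alpha-j)/2}\qquad(j=1,2).$$
For $f$ with mean zero and $j=0,1$, it also gives
$$\|\nabla^jP_tf\|_\infty\le C\min\bigl\{t^{-j/2}\|f\|_\infty,\ t^{-(j+1+d/p)/2}\|f\|_{-1,p}\bigr\}.$$
The last bound uses the $L^{p^*}$ norm of the derivatives of order $j+1$ of the kernel.

The field $v_t=-\nabla P_t\rho/P_t\rho$ therefore satisfies $\int_0^\infty(\|v_t\|_\infty+\|\nabla v_t\|_\infty)\,dt\le C$. By symmetry, it is tangent to the faces of $\Omega$. Its flow converges, as $t\to\infty$, to a uniformly bi-Lipschitz homeomorphism $S_\rho$ of $\Omega$. The heat equation is the continuity equation for $v_t$, so the flow sends $\rho$ to $P_t\rho$. In the limit, $(S_\rho)_\#\rho=\lambda$.

Put $f=\rho-\rho'$. Since $\|\nabla P_t\rho'\|_\infty\le Ct^{-1/2}$,
$$\|v_t-v'_t\|_\infty\le C\bigl(\|\nabla P_tf\|_\infty+t^{-1/2}\|P_tf\|_\infty\bigr)\le C\min\bigl\{t^{-1/2}\|f\|_\infty,\ t^{-1-d/(2p)}\|f\|_{-1,p}\bigr\}.$$
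Integrate the first bound over $(0,h^2)$ and the second over $(h^2,\infty)$. Gronwall's inequality gives the claim. ∎

*Proof of Theorem 3.3.* The lower bound follows from Theorem 2.3, because $\mathsf W_1\le\mathsf W_p$.

For the upper bound, let $\rho,\rho'\in K^s_\theta$, $f=\rho-\rho'$ and $0<h\le\frac12$. Choose $k\in C_c^\infty((0,1)^d)$ with integral $1$ and vanishing moments of all orders from $1$ to $\lceil s\rceil-1$.

Every $x\in\Omega$ is a corner of a cube of side $h$ inside $\Omega$. Let $k_{x,h}$ be the reflected and rescaled copy of $k$ on that cube, based at $x$ and with integral $1$. Taylor's theorem gives $|f(x)-\int k_{x,h}f|\le Ch^s$. Also $\|\nabla k_{x,h}\|_{L^{p^*}}=Ch^{-1-d/p}$. By Lemma A.1,
$$\|f\|_\infty\le C\bigl(h^s+h^{-1-d/p}\,\mathsf W_p(\rho,\rho')\bigr).\tag{C.9}$$

Lemma C.1 applies with $\alpha=\min\{s,\frac12\}$ to all the priors and their posteriors $\pi=F_w(\rho)$. The map $T_\rho=S_\pi^{-1}\circ S_\rho$ sends $\rho$ exactly to $\pi$. The uniform bi-Lipschitz bounds give $\|S_\pi^{-1}-S_{\pi'}^{-1}\|_\infty\le C\|S_\pi-S_{\pi'}\|_\infty$. Lemmas A.1, A.2 and C.1, together with (C.9), now imply
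$$|T_\rho(x)-T_{\rho'}(x')|\le C_1\bigl(|x-x'|+h^{-d/p}\,\mathsf W_p(\rho,\rho')+h^{s+1}\bigr).$$
Define
$$G_i(\rho,x)=\inf_{(\rho',x')\in K^s_\theta\times\Omega}\Bigl\{(T_{\rho'}(x'))_i+C_1|x-x'|+C_1h^{-d/p}\,\mathsf W_p(\rho,\rho')\Bigr\}.$$
Then $|G(\rho,x)-T_\rho(x)|\le Ch^{s+1}$. Moreover, $G\in\mathcal G(A_0,A_0h^{-d/p})$ with $A_0=\sqrt d\,C_1$.

Take $h=(A_0/B)^{p/d}$. If this exceeds $\frac12$, then $B$ is bounded and a constant model suffices. ∎

## Appendix D. Proofs of results in Section 4

### D.1 Proof of Corollary 4.1

In both cases of the hypothesis,
$$|\Gamma_i(\mu,x)-\Gamma_i(\mu',x')|\le(1+\Lambda_i)|x-x'|+\Lambda_i\mathsf W_1(\mu,\mu').$$
Integrating over an optimal coupling shows that the output measures are at distance at most $(1+2\Lambda_i)\mathsf W_1(\mu,\mu')$. Thus layer $i$ increases the sum of the token and measure distances by a factor of at most $1+3\Lambda_i$. Apply Theorem 2.3 with $p=1$ and $B=\prod_i(1+3\Lambda_i)$. ∎

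### D.2 Proof of Theorem 4.2

*Lower bound.* The term $B^{-p/m}$ follows from Theorem 2.3 as in Appendix C.1. The source token serves as $\omega$, and the model ignores $x$.

For the other term, we use the fact that the square root has no continuous branch around the origin. Related loop arguments appear in Li and Anantharam (2019). Identify the first two output coordinates with $\mathbb C$. Write $\int e^{2\pi ix_1}d\mu=re^{i\tau}$ and define
$$F(\mu)=\tfrac12\bigl(\delta_{re^{i\tau/2}}+\delta_{-re^{i\tau/2}}\bigr).$$
This is independent of the choice of $\tau$. Halving an angle in $[0,\pi]$ does not increase distances, so $F$ is Lipschitz. A fixed similarity makes it $1$-Lipschitz with values in $\mathcal P([0,1]^m)$, and changes only the constants below. We may also project $G$ onto $\mathbb C$.

Let $\mu_\tau$ have density $1+\theta\cos(2\pi x_1-\tau)$ for $\tau\in[0,2\pi]$. By Lemma A.1, this is a Lipschitz loop in $K_\theta$. The atoms of $F(\mu_\tau)$ are $\pm\frac\theta2e^{i\tau/2}$.

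For each source token $\omega$, the continuous function $\operatorname{Re}(e^{-i\tau/2}G(\mu_\tau,\omega))$ takes opposite values at $0$ and $2\pi$. At one of its zeros, $G(\mu_\tau,\omega)$ is at distance at least $\theta/2$ from both atoms. The distance to the nearer atom is $CB$-Lipschitz in $\tau$. It is therefore at least $\theta/4$ on an interval of length $c/B$. Integrating in $\omega$ gives
$$\int_0^{2\pi}\mathsf W_p^p\bigl(G(\mu_\tau,\cdot)_\#\mathrm{Unif}[0,1],F(\mu_\tau)\bigr)\,d\tau\ge c/B.$$

*Upper bound.* Put $J=\lfloor(p/m)\log_2B\rfloor$ and $\varepsilon=2^{-J}$. For $0\le l\le J$, let $\phi_{l,z}$ be the multilinear hat functions on the grid $2^{-l}\mathbb Z^m\cap[0,1]^m$. They sum to $1$ and satisfy
$$\phi_{l-1,z}=\sum_y\phi_{l-1,z}(y)\,\phi_{l,y}.$$
Set $\tilde\nu=(1-\varepsilon^p)F(\mu)+\varepsilon^p\lambda$ and $a_{l,z}=\tilde\nu(\phi_{l,z})>0$. Define a Markov chain with initial probabilities $a_{0,z}$ and transitions
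$$\mathbb P(Z_l=y\mid Z_{l-1}=z)=\phi_{l-1,z}(y)\,a_{l,y}/a_{l-1,z}.$$
The two identities for the hats show that these are probabilities and that $\mathbb P(Z_l=y)=a_{l,y}$. Each transition has at most $3^m$ outcomes, and $|Z_l-Z_{l-1}|_\infty\le2^{-l}$.

Realize the chain with $U=(U_0,\dots,U_J)$ uniform on $[0,1]^{J+1}$. At step $l$, compare $U_l$ with the cumulative probabilities of the outcomes, listed in a fixed order. Let $T(\mu,U)=Z_J$. Its law is within $C\varepsilon$ of $F(\mu)$.

Apply Lemma A.3 to $T$, with distance $B(\mathsf W_p(\mu,\mu')+|U-U'|_\infty)$. Fix $\mu$ and $1\le L\le J$, and put $t=2^{-L}/B$. Let $\Delta_{l,y}$ be the supremum of $|a_{l,y}-a'_{l,y}|$ over all $\mu'$ with $\mathsf W_p(\mu,\mu')\le t$. For $l\le L$, we have $2^{l(1+m/p)}t\le1$. Lemma A.4 with $r=2^{-l}$ therefore gives
$$\sum_y\Delta_{l,y}\le C2^{l(1+m/p)}t.$$

At state $z$, each cumulative transition probability changes by at most
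$$\frac2{a_{l-1,z}}\sum_y\phi_{l-1,z}(y)\Delta_{l,y}.$$
Call step $l\ge1$ *exceptional* if $U_l$ lies within this quantity plus $t$ of a threshold at the current state. The state $z$ has probability $a_{l-1,z}$. Hence step $l$ is exceptional with probability at most $C(t+\sum_y\Delta_{l,y})$. The same bound holds at step $0$, where we use the margin $t+\sum_y\Delta_{0,y}$.

If no step up to $L$ is exceptional, every $(\mu',U')$ within distance $2^{-L}$ produces the same $Z_0,\dots,Z_L$. The two final states then differ by at most $2^{1-L}$ in each coordinate. Thus the section of $\mathcal B_L$ at $\mu$ is contained in an event of probability at most
$$C\sum_{l\le L}2^{l(1+m/p)}t\le C2^{Lm/p}/B.$$

The regularized map $g$ is continuous and $4\sqrt mB$-Lipschitz in $\mu$, and it satisfies
$$\mathsf W_p^p\bigl(\mathrm{Law}\,g(\mu,U),F(\mu)\bigr)\le C\varepsilon^p+\frac CB\sum_{L=1}^J2^{L(m/p-p)}.$$
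The right side is at most $C/B$ if $m<p^2$, at most $CB^{-p^2/m}$ if $m>p^2$, and at most $C(\log B)/B$ if $m=p^2$.

Finally, precompose in $U$ with a continuous measure-preserving space-filling curve $[0,1]\to[0,1]^{J+1}$. This changes neither the output law nor the context constant. Rescaling $B$ completes the proof. ∎
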